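# The price of pure privacy in statistical learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy has a pure form and an approximate form, which permits a small failure probability $\delta$. For many learning problems the best known rates are attained only by approximate algorithms, and it has been unclear how much more data pure privacy can require.

We show that any $(1,\delta)$-differentially private algorithm that uses $n$ samples from a finite domain $\mathcal X$, with $\delta\ll 1/n$, can be simulated by a pure $\varepsilon$-differentially private algorithm that uses $O(n\log|\mathcal X|/\varepsilon)$ samples. This holds for every task and every output space, and we prove that the bound is optimal up to a constant factor.

We then show that for concentrated data in $\mathbb R^d$ the price is only additive, up to logarithmic factors. Given $\tilde O(d/\varepsilon)$ samples or more, a pure algorithm can reproduce the output distribution of the Gaussian mechanism. This determines the pure sample complexity of Gaussian mean estimation in $\ell_\infty$ and of Gaussian covariance estimation in spectral norm. It also closes the $\sqrt k$ gap left by Gupta, Guzmán and Ullah (2026) for learning $k$-state Markov chains under pure user-level privacy. All results concern sample complexity, and the algorithms are not computationally efficient.

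## 1 Introduction

### 1.1 Differential privacy

Differential privacy (DP) (Dwork et al., 2006a,b) limits the influence of any one record on the output of an algorithm. For datasets $D,D'\in\mathcal X^n$, let $d_h(D,D')$ be the number of positions in which they differ.

**Definition 1.** A randomized algorithm $A$ from $\mathcal X^n$ to $\mathcal Y$ is $(\varepsilon,\delta)$-DP if for all $D,D'$ with $d_h(D,D')\le1$ and all measurable $E\subseteq\mathcal Y$,
$$\Pr[A(D)\in E]\le e^{\varepsilon}\Pr[A(D')\in E]+\delta .$$

The case $\delta=0$ is called *pure* DP, or $\varepsilon$-DP. The case $\delta>0$ is called *approximate* DP. When a record consists of all the data of one person, the guarantee is called *user-level* privacy.

Pure DP has no failure event, and it extends to groups of any size. Approximate DP offers more algorithmic tools, including Gaussian noise, advanced composition and stability-based release. When these tools give a better rate, one would like to know whether the advantage is real or whether the right pure algorithm has not been found. We study this question for arbitrary statistical tasks.

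### 1.2 Statistical tasks

A *task* is a class $\mathcal P$ of distributions on $\mathcal X$, together with a set $G_P\subseteq\mathcal Y$ of correct outputs for each $P\in\mathcal P$. PAC learning, density estimation, hypothesis testing and stochastic optimization all have this form.

Let $S_{\varepsilon,\delta}(\beta)$ be the least $n$ for which some $(\varepsilon,\delta)$-DP algorithm $A$ satisfies
$$\Pr_{D\sim P^n}[A(D)\in G_P]\ge1-\beta\qquad\text{for all }P\in\mathcal P .$$
Privacy is always required on all datasets, whether or not they resemble samples from $\mathcal P$. We ask two questions.

1. How large can $S_{\varepsilon,0}$ be in terms of $S_{\varepsilon,\delta}$?
2. For high-dimensional estimation, does pure DP lose the polynomial factor in the dimension that it loses on worst-case data?

Throughout, $\varepsilon,\beta\in(0,1]$ and logarithms are natural. We write $d_{TV}$ for total variation distance. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in the parameters.

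## 2 Previous results

**Separations.** Take $\varepsilon$ and the accuracy to be constant. Properly learning point functions needs $\Theta(\log|\mathcal X|)$ samples under pure DP (Beimel et al., 2010), but only $O(\log(1/\delta))$ under approximate DP (Beimel et al., 2013). Estimating the $d$ marginals of an arbitrary distribution on $\{0,1\}^d$ needs $\Theta(d)$ samples under pure DP and $\tilde O(\sqrt d)$ under approximate DP (Hardt and Talwar, 2010; Steinke and Ullman, 2016).

In these examples the ratio is at most of order $\log|\mathcal X|$. Larger ratios have been hard to rule out, even for a single task. For releasing statistical queries with error $\alpha$, pure algorithms long needed order $1/\alpha^3$ samples (Blum et al., 2013), against $1/\alpha^2$ for approximate ones (Hardt and Rothblum, 2010). Nikolov and Ullman (2021) posed this gap as an open problem, and Fitzsimons (2026) recently closed it.

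**General conversions.** For non-interactive local protocols, approximate DP gives no advantage over pure DP (Bun et al., 2018). In the central model, the basic conversion is the following folklore fact, which we prove in Appendix A.

**Lemma 1.** *Let $A$ be $(\varepsilon,\delta)$-DP with a finite output space $\mathcal Y$. If its output is replaced by a uniform element of $\mathcal Y$ with probability $\beta$, the result is $(\varepsilon+\delta|\mathcal Y|/\beta)$-DP.*

Lin et al. (2025) extend this to continuous outputs. Such conversions need $\log(1/\delta)$ to exceed the length of the output. Another route turns an approximate algorithm into a replicable one, which roughly squares the sample size (Bun et al., 2023), and then selects its most frequent output with the exponential mechanism. This takes $\tilde O(n^2\log|\mathcal Y|/\varepsilon)$ samples. We are not aware of a general conversion whose cost is linear in $n$ and independent of $\mathcal Y$.

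**High-dimensional estimation.** For Gaussian parameters in Euclidean-type norms, pure DP is known to match approximate DP, up to a term that depends on the range of the parameters (Bun et al., 2019; Hopkins et al., 2023). In other norms, the best pure bounds that we know of lose a polynomial factor.

- For a Gaussian mean in $\ell_\infty$, the privacy term is $d/(\alpha\varepsilon)$ (Steinke and Ullman, 2016). The Gaussian mechanism gives $\sqrt d/(\alpha\varepsilon)$.
- For a Gaussian covariance in spectral norm, it is $d^2/(\alpha\varepsilon)$ (Hopkins et al., 2023; d'Orsi and Novikov, 2025). Approximate DP gives $d^{3/2}/(\alpha\varepsilon)$ (Kamath et al., 2019).

Gupta et al. (2026) meet the same loss for Markov chains. Each user holds a trajectory of length $T$, with arbitrary start, from an ergodic chain on $k$ states. The stationary probabilities are at least $\pi_{\min}$, the pseudo-spectral gap is at least $\gamma$, and $T=\tilde\Omega(1/(\gamma\pi_{\min}))$. The goal is to learn every row of the transition matrix to $\ell_1$ error $\alpha$. They show that the number of users needed under pure user-level DP lies between
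$$\Omega\Big(\frac{k}{\pi_{\min}T\alpha^2}+\frac{k^{3/2}}{\alpha\varepsilon\sqrt{\pi_{\min}T}}+\frac{k^2}{\varepsilon}\Big)\quad\text{and}\quad\tilde O\Big(\frac{k}{\pi_{\min}T\alpha^2}+\frac{k^{2}}{\alpha\varepsilon\sqrt{\pi_{\min}T}}+\frac{k^2}{\varepsilon}\Big),\tag{1}$$
and they leave the factor $\sqrt k$ open.

## 3 New results

Our first result converts any approximate algorithm into a pure one.

**Theorem 1.** *Let $\mathcal X$ be finite and let $A$ be a $(1,\delta)$-DP algorithm on $\mathcal X^n$. If*
$$N\ge\frac{44\,n}{\varepsilon}\log\frac{9|\mathcal X|}{\beta},$$
*then there is an $\varepsilon$-DP algorithm $M$ on $\mathcal X^N$ such that for every $D\in\mathcal X^N$,*
$$d_{TV}\big(M(D),A(D_I)\big)\le\beta+4n\delta .$$
*Here $D_I$ consists of $n$ records drawn from $D$ at random without replacement.*

If $D\sim P^N$, then $D_I\sim P^n$. Hence every task with $n=S_{1,\delta}(\beta)$ and $\delta\le\beta/(8n)$ satisfies
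$$S_{\varepsilon,0}(2\beta)\le\Big\lceil\frac{44\,n}{\varepsilon}\log\frac{18|\mathcal X|}{\beta}\Big\rceil .\tag{2}$$
For constant $\varepsilon$ and $\beta$, no task separates the two definitions by more than $O(\log|\mathcal X|)$. For example, applying (2) to private multiplicative weights gives the $1/\alpha^2$ dependence for pure query release, although the dedicated result of Fitzsimons (2026) has better logarithmic factors.

Both factors in (2) are necessary, even if the given algorithm is already $(\varepsilon,\delta)$-DP.

**Theorem 2.** *Let $\delta\in(0,1)$ and $t=4\lceil1+\log(50/\delta)/\varepsilon\rceil$. For all $n\ge6t$ and all finite $\mathcal X$ with $|\mathcal X|\ge4t^2$, there is a task on $\mathcal X$ with*
$$S_{\varepsilon,\delta}(0.02)\le n\qquad\text{and}\qquad S_{\varepsilon,0}(1/3)\ge\frac{n\log|\mathcal X|}{384\,\varepsilon}.$$

Theorems 1 and 2 answer the first question up to a constant factor. For high-dimensional data, $\log|\mathcal X|$ is at least the dimension, so the second question needs a different argument.

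**Definition 2.** A random vector $X\in\mathbb R^d$ with mean $\mu$ is *$\tau$-concentrated* if $\mathbb E\exp(|\langle w,X-\mu\rangle|/\tau)\le2$ for every $w\in\{\pm1\}^d$.

By convexity, the same inequality then holds for all $w\in[-1,1]^d$.

**Theorem 3.** *Let $\tau,R>0$, let $n\ge\frac{23}{\varepsilon}\big(d\log(2+2Rd/\tau)+\log(4/\beta)\big)$, and put*
$$\sigma=\frac{32\,\tau}{n\varepsilon}\,\sqrt{2\log\frac{20d}{\beta}}\;\log\frac{40n}{\beta}.$$
*There is an $\varepsilon$-DP algorithm $M$ on $(\mathbb R^d)^n$ with the following property. Suppose that $D=(X_1,\dots,X_n)$ consists of independent $\tau$-concentrated vectors with a common mean $\mu\in[-R,R]^d$, and let $\bar X$ be their average. Then*
$$\mathbb E_D\;d_{TV}\big(M(D),\,\mathcal N(\bar X,\sigma^2I)\big)\le\beta .$$

In the applications below, $\tau$ has the order of the Euclidean radius of the data around its mean. So, up to logarithms, $\sigma$ is the noise that the Gaussian mechanism would add under approximate DP. Theorem 3 matches the whole output distribution, so it applies to every norm at once.

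**Theorem 4.** *Let $d\ge30$ and $\alpha\le1/24$.*

*(a) For estimating the mean of $\mathcal N(\mu,I)$, where $\mu\in[-1,1]^d$, to $\ell_p$ error $\alpha$ with $2\le p\le\infty$,*
$$S_{\varepsilon,0}(1/3)=\tilde\Theta\Big(\frac{d^{2/p}}{\alpha^2}+\frac{d^{1/2+1/p}}{\alpha\varepsilon}+\frac d\varepsilon\Big).$$

*(b) For estimating the covariance of $\mathcal N(0,\Sigma)$, where $\Sigma\preceq I$, to spectral error $\alpha$,*
$$S_{\varepsilon,0}(1/3)=\tilde\Theta\Big(\frac{d}{\alpha^2}+\frac{d^{3/2}}{\alpha\varepsilon}+\frac{d^2}\varepsilon\Big).$$

Finally, we show that the lower bound in (1) is the correct rate.

**Theorem 5.** *Let $P$ be an unknown $d\times k$ row-stochastic matrix. Suppose that each user holds $m$ samples from each row, all independent. There is a user-level $\varepsilon$-DP algorithm that, with probability at least $0.9$, learns all rows to $\ell_1$ error $\alpha$ from*
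$$\tilde O\Big(\frac{k}{m\alpha^2}+\frac{k\sqrt d}{\sqrt m\,\alpha\varepsilon}+\frac{dk}{\varepsilon}\Big)$$
*users. Consequently, in the setting of (1), a Markov chain can be learned under user-level $\varepsilon$-DP, with probability at least $3/4$, from*
$$\tilde O\Big(\frac{k}{\pi_{\min}T\alpha^2}+\frac{k^{3/2}}{\alpha\varepsilon\sqrt{\pi_{\min}T}}+\frac{k^2}{\varepsilon}\Big)$$
*users.*

Section 4 describes the lower bounds and Section 5 the algorithms. Complete proofs are in the appendices.

## 4 Lower bounds

We use the standard packing argument (Hardt and Talwar, 2010) in its coupling form (Acharya et al., 2021). It is proved in Appendix B.1.

**Lemma 2.** *Let $P_1,\dots,P_K\in\mathcal P$ have pairwise disjoint sets of correct outputs. Suppose that $d_{TV}(P_j,P_0)\le\theta$ for some distribution $P_0$ and all $j$. Then*
$$S_{\varepsilon,0}(1/3)\ge\frac{\log(K/6)}{2\varepsilon\theta}.$$

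*Proof sketch of Theorem 2.* An approximate algorithm can release any object that is supported by about $t$ records, however long its description is. A pure algorithm must pay for every bit of that description. In the spirit of De (2012), we therefore let $t$ records encode as many bits as possible.

The unknown distribution puts mass $\theta=6t/n$ on the graph of a Reed–Solomon codeword of length $t$. The rest of its mass is on a dummy symbol, and the task is to find the codeword. With $n$ samples, the true codeword beats every other one by a margin of order $t$, so it can be released under approximate DP. There are $|\mathcal X|^{\Omega(t)}$ codewords, and Lemma 2 gives the pure lower bound. The details are in Appendix B.2. ∎

The lower bounds in Theorem 4 also follow from Lemma 2, as shown in Appendix B.3.

## 5 Algorithms

### 5.1 Algorithm for finite domains

We may assume that $A$ is symmetric, because permuting its input at random preserves both its privacy and the law of $A(D_I)$. There are finitely many inputs, so all output laws have densities $A(y\mid x)$ with respect to one measure. We treat $I$ as a uniform $n$-subset of $[N]$, and set
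$$\rho=\frac nN,\qquad Q_D(y)=\binom Nn^{-1}\sum_{|I|=n}A(y\mid D_I).$$

A natural way to enforce pure DP is to replace $Q_D(y)$ by the envelope $\max_{D'}e^{-\varepsilon d_h(D,D')/2}Q_{D'}(y)$ and normalize. Envelopes of this kind appear in smooth sensitivity (Nissim et al., 2007) and, with a minimum, in the extension theorem of Borgs et al. (2018). To our knowledge, Fitzsimons (2026) also uses such a likelihood envelope, together with a sampling argument, for multiplicative weights.

The difficulty is that the envelope can have huge mass. There are $|\mathcal X|$ ways to change a record, and each can contribute its own rare outputs. Our main observation is that, for any approximate algorithm, it suffices to first discard the outputs that reveal the presence of a single record in the subsample.

**Lemma 3.** *For each $D\in\mathcal X^N$ there are weights $0\le a_{D,I}(y)\le\binom Nn^{-1}A(y\mid D_I)$ whose sum $\tilde Q_D(y)=\sum_Ia_{D,I}(y)$ satisfies*
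$$\int\tilde Q_D\ge1-4n\delta\qquad\text{and}\qquad\sum_{I\ni i}a_{D,I}(y)\le11\rho\,\tilde Q_D(y)\quad\text{for all }i\in[N],\ y\in\mathcal Y .$$

> **Algorithm 1.** Purify$(A,D,\varepsilon)$
>
> 1. For every $D'\in\mathcal X^N$, form the function $\tilde Q_{D'}$ of Lemma 3.
> 2. Let $W_D(y)=\max_{D'\in\mathcal X^N}e^{-\varepsilon d_h(D,D')/2}\,\tilde Q_{D'}(y)$.
> 3. Return a sample from the density proportional to $W_D$.

Lemma 3 concerns single records, but by linearity it controls all groups of records simultaneously. If $D'$ differs from $D$ in $t$ places, then most of $\tilde Q_{D'}(y)$ comes from subsamples that contain only $O(\rho t)$ of the changed records. Guessing their values costs a factor $|\mathcal X|^{O(\rho t)}$, which the penalty $e^{-\varepsilon t/2}$ absorbs.

**Lemma 4.** *Let $\rho\le1/2$. For each $D\in\mathcal X^N$ there is a function $\nu_D\ge0$ with $\int\nu_D\le1$ and the following property. For every $D'\in\mathcal X^N$ and $y\in\mathcal Y$, with $x=22\rho\,d_h(D,D')$,*
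$$\tilde Q_{D'}(y)\le\begin{cases}e^{x}\,Q_D(y)&\text{if }x\le1,\\ (9|\mathcal X|)^{x}\,\nu_D(y)&\text{if }x>1.\end{cases}$$

The function $\nu_D$ does not depend on $D'$, so no union bound over datasets is needed. We prove Lemmas 3 and 4, and deduce Theorem 1, in Appendix C.

### 5.2 Algorithm for concentrated data

The second algorithm uses the exponential mechanism (McSherry and Talwar, 2007) twice. It first selects a rough center $c$ from a grid. This is a form of private hypothesis selection (Bun et al., 2019). In Theorem 5 we apply it to whole user batches, as Liu et al. (2020) do, in order to exploit their concentration at scale $1/\sqrt m$.

The second step starts from the identity
$$\frac{\|y-\bar X\|_2^2}{2\sigma^2}=\max_{u\in\mathbb R^d}\Big\{\frac{\langle u,y-c\rangle}{\sigma}-\frac{\|u\|_2^2}{2}-\sum_{i=1}^n\frac{\langle u,X_i-c\rangle}{n\sigma}\Big\}.$$
On the right side, each record enters through one scalar. Clipping these scalars gives a score of bounded sensitivity. Let
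$$r=\sqrt{2\log(20d/\beta)},\qquad U=[-r,r]^d,$$
and let $\psi$ clip a real number to the interval $[-\varepsilon/8,\varepsilon/8]$.

> **Algorithm 2.** PureGauss$(D,\varepsilon,\beta,\tau,R)$
>
> 1. For each $c$ in the grid $\mathcal C=\frac\tau d\mathbb Z^d\cap[-R,R]^d$, let
> $$s(c)=\max_{w\in\{\pm1\}^d}\big|\{i:\langle w,X_i-c\rangle>4\tau\}\big| .$$
> 2. Sample $c\in\mathcal C$ with probability proportional to $e^{-\varepsilon s(c)/4}$.
> 3. With $\sigma$ as in Theorem 3, let
> $$F(y)=\max_{u\in U}\Big\{\frac{\langle u,y-c\rangle}{\sigma}-\frac{\|u\|_2^2}{2}-\sum_{i=1}^n\psi\Big(\frac{\langle u,X_i-c\rangle}{n\sigma}\Big)\Big\}.$$
> 4. Return a sample from the density on $\mathbb R^d$ proportional to $e^{-F}$.

**Lemma 5.** *Under the assumptions of Theorem 3, $\|c-\mu\|_1\le7\tau$ with probability at least $1-\beta/2$.*

For a fixed $u$, it is unlikely that anything is clipped. The maximizing $u$ depends on the data, however, and may align with individual records. A union bound over $u$ would leave an error in $F$ that grows with $d$, whereas closeness in total variation needs an error much smaller than $1$.

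We use the quadratic term to pay for this dependence. Moving from a point $g$ to $u$ costs $\|u-g\|_2^2/2$, which is exactly the KL divergence between unit Gaussians centered at these points. This lets us apply Gaussian smoothing and a change of measure, as in the PAC-Bayesian arguments of Catoni and Giulini (2017). Define
$$B(u)=\sum_{i=1}^n\Big(\frac{|\langle u,X_i-\mu\rangle|}{n\sigma}-\frac\varepsilon{16}\Big)_+,\qquad f(u)=2B(u)\mathbf 1\{u\in2U\},\qquad G(g)=\mathbb E_{\zeta\sim\mathcal N(0,I)}e^{f(g+\zeta)} .$$
Let $\Pi$ be the Euclidean projection onto $U$, and let $H(g)=\langle\Pi g,g\rangle-\|\Pi g\|_2^2/2$.

**Lemma 6.** *If $\|c-\mu\|_1\le7\tau$, then for all $g\in\mathbb R^d$,*
$$H(g)-B(\Pi g)\le F(\bar X+\sigma g)\le\frac{\|g\|_2^2}2+\log G(g).$$

Both bounds involve $B$ only at points that do not depend on the data, so they can be controlled in expectation. We prove Lemmas 5 and 6 and Theorem 3 in Appendix D. The applications are in Appendix E.

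## 6 Conclusion

Over all statistical tasks on a finite domain, the worst-case price of pure privacy is a factor $\Theta(\log|\mathcal X|/\varepsilon)$. For the estimation problems considered here, it is only an additive term of order (number of parameters)$/\varepsilon$, up to logarithms.

Both algorithms maximize over exponentially large sets, and it would be interesting to know when the same rates can be reached in polynomial time. Other open directions are an analogue of Theorem 1 for interactive mechanisms and the exact logarithmic factors in Theorem 3.

## A Proof of Lemma 1

The modified algorithm has probabilities $M(y\mid D)=(1-\beta)A(y\mid D)+\beta/|\mathcal Y|$. For neighboring $D,D'$,
$$M(y\mid D)\le e^\varepsilon M(y\mid D')+\delta\le\big(e^\varepsilon+\delta|\mathcal Y|/\beta\big)M(y\mid D')\le e^{\varepsilon+\delta|\mathcal Y|/\beta}M(y\mid D').\qquad∎$$

## B Lower bounds

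### B.1 Proof of Lemma 2

Let $M$ be an $\varepsilon$-DP algorithm on $N$ samples that is correct with probability at least $2/3$. Fix $j$, and couple $D_j\sim P_j^N$ with $D_0\sim P_0^N$ so that $\mathbb E\,d_h(D_j,D_0)\le\theta N$. By Markov's inequality, the event $E=\{d_h(D_j,D_0)\le2\theta N\}$ has probability at least $1/2$. Group privacy gives
$$\Pr[M(D_0)\in G_{P_j}]\ge e^{-2\varepsilon\theta N}\Pr[M(D_j)\in G_{P_j},\,E]\ge\tfrac16e^{-2\varepsilon\theta N}.$$
The sets $G_{P_j}$ are disjoint, so summing over $j$ yields $K\le6e^{2\varepsilon\theta N}$. ∎

### B.2 Proof of Theorem 2

**The task.** By Bertrand's postulate, there is a prime $q$ with $\sqrt{|\mathcal X|}/2<q\le\sqrt{|\mathcal X|}$. Then $q>t$ and $tq+1\le|\mathcal X|$. We may therefore regard $\{\bot\}\cup([t]\times\mathbb F_q)$ as a subset of $\mathcal X$.

Let $\theta=6t/n\le1$. For a polynomial $h$ over $\mathbb F_q$ of degree less than $t/4$, let $P_h$ put mass $1-\theta$ on $\bot$ and mass $\theta/t$ on each point $(i,h(i))$, $i\in[t]$. The only correct output for $P_h$ is $h$.

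**Approximate algorithm.** We use stability-based release (Dwork and Lei, 2009; Thakurta and Smith, 2013). The score of $h$ is the number of $i$ for which $(i,h(i))$ occurs in the dataset. Let $\hat h$ have the highest score, with ties broken in a fixed order. Let $\Delta$ be the difference between the two highest scores. Output $\hat h$ if
$$\Delta+\mathrm{Lap}(2/\varepsilon)>2+\frac2\varepsilon\log\frac1\delta,$$
and output a failure symbol otherwise.

**Privacy.** Changing one record changes each score by at most $1$, and so changes $\Delta$ by at most $2$. If two neighboring datasets have the same $\hat h$, the guarantee of the Laplace mechanism applies. Otherwise both have $\Delta\le2$, and both produce the failure symbol with probability at least $1-\delta/2$. Thus the algorithm is $(\varepsilon,\delta)$-DP.

**Utility.** Under $P_h$, each point $(i,h(i))$ is absent with probability at most $e^{-6}$. By Markov's inequality, the score of $h$ is at least $3t/4$, except with probability $4e^{-6}<0.01$. Every other polynomial agrees with $h$ in fewer than $t/4$ places. So in this case $\hat h=h$ and
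$$\Delta\ge\frac t2\ge2+\frac2\varepsilon\log\frac{50}\delta .$$
The noisy test then fails with probability at most $0.01$.

**Pure lower bound.** Apply Lemma 2 with $K=q^{t/4}$ and with $P_0$ the point mass at $\bot$. Since $q>t\ge20$, we have $\log(K/6)\ge(t/8)\log q$. Also $\log q\ge\frac14\log|\mathcal X|$. Therefore
$$S_{\varepsilon,0}(1/3)\ge\frac{(t/8)\log q}{12\varepsilon t/n}\ge\frac{n\log|\mathcal X|}{384\,\varepsilon}.\qquad∎$$

### B.3 Lower bounds in Theorem 4

**Means.** Let $a=3\alpha(4/d)^{1/p}\le1$. By the Gilbert–Varshamov bound, $\{0,a\}^d$ contains at least $e^{d/8}$ vectors that pairwise differ in at least $d/4$ coordinates. Their pairwise $\ell_p$ distances are at least $3\alpha$.

Each corresponding Gaussian has KL divergence at most $a^2d/2$ from $\mathcal N(0,I)$. By Pinsker's inequality, its total variation distance from $\mathcal N(0,I)$ is at most $\theta=\min(1,a\sqrt d/2)$. Lemma 2 gives
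$$S_{\varepsilon,0}(1/3)=\Omega\Big(\frac d{\varepsilon\theta}\Big)=\Omega\Big(\frac d\varepsilon+\frac{d^{1/2+1/p}}{\alpha\varepsilon}\Big).$$
Fano's inequality on the same family gives $\Omega(1/a^2)=\Omega(d^{2/p}/\alpha^2)$.

**Covariances.** By volume comparison, the symmetric matrices of spectral norm at most $6\alpha$ contain a $3\alpha$-separated set of size at least $2^{d(d+1)/2}$. For each matrix $V$ in this set, take $\Sigma=I/2+V$, so that $I/4\preceq\Sigma\preceq3I/4$.

Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the KL divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I/2)$ is at most $2\|V\|_F^2\le72\alpha^2d$. Lemma 2 with $\theta=\min(1,6\alpha\sqrt d)$ gives $\Omega(d^2/\varepsilon+d^{3/2}/(\alpha\varepsilon))$. Fano's inequality gives $\Omega(d/\alpha^2)$. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Lemma 3

Fix $D$ and write $Q=Q_D$. Let $Q_i^{\rm in}$ and $Q_i^{\rm out}$ be the densities of $A(D_I)$ conditioned on $i\in I$ and on $i\notin I$. Then $Q=\rho Q_i^{\rm in}+(1-\rho)Q_i^{\rm out}$. We use the same symbols for the corresponding measures.

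Take a uniform $n$-subset that contains $i$, and replace $i$ by a uniform index outside the subset. The result is a uniform $n$-subset that avoids $i$, and the two subsamples differ in at most one record. Hence $Q_i^{\rm in}(E)\le eQ_i^{\rm out}(E)+\delta$ for every event $E$. Averaging this with the trivial bound $Q_i^{\rm in}(E)\le eQ_i^{\rm in}(E)$ gives
$$Q_i^{\rm in}(E)\le e\,Q(E)+\delta .$$

Apply this to $E_i=\{y:Q_i^{\rm in}(y)>2e\,Q(y)\}$. Since $eQ(E_i)\le Q_i^{\rm in}(E_i)/2$, we obtain $Q_i^{\rm in}(E_i)\le2\delta$. Define
$$a'_I(y)=\binom Nn^{-1}A(y\mid D_I)\,\mathbf 1\Big\{y\notin\bigcup_{i\in I}E_i\Big\},\qquad Q'(y)=\sum_Ia'_I(y).$$
Then $0\le Q-Q'\le\sum_{i=1}^N\rho\,Q_i^{\rm in}\mathbf 1_{E_i}$, so $\int(Q-Q')\le2N\rho\delta=2n\delta$. Moreover, for every $i$ and $y$,
$$\sum_{I\ni i}a'_I(y)\le\rho\,Q_i^{\rm in}(y)\mathbf 1\{y\notin E_i\}\le2e\rho\,Q(y).\tag{3}$$

Finally, let $a_{D,I}(y)=a'_I(y)\mathbf 1\{Q'(y)\ge Q(y)/2\}$. Where the indicator is zero, $Q\le2(Q-Q')$. Thus $Q-\tilde Q_D\le2(Q-Q')$ everywhere, and $\int\tilde Q_D\ge1-4n\delta$.

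Where the indicator is one, the right side of (3) is at most $4e\rho\,\tilde Q_D(y)\le11\rho\,\tilde Q_D(y)$. Elsewhere all the weights vanish. ∎

### C.2 Proof of Lemma 4

For $0\le j\le n$, let $\nu_{D,j}$ be the output density of $A$ on $n-j$ records drawn from $D$ without replacement and $j$ independent uniform elements of $\mathcal X$:
$$\nu_{D,j}(y)=\binom N{n-j}^{-1}|\mathcal X|^{-j}\sum_{|I'|=n-j}\ \sum_{z\in\mathcal X^j}A(y\mid D_{I'},z).$$
Set $\nu_D=\sum_{j=0}^n2^{-j-1}\nu_{D,j}$. Then $\int\nu_D\le1$ and $\nu_{D,j}\le2^{j+1}\nu_D$.

Fix $D'$ and $y$, and write $a_I=a_{D',I}(y)$. Let $J$ be the set of positions where $D$ and $D'$ differ, and let $t=|J|$, so that $x=22\rho t$. Summing the second inequality of Lemma 3 over $i\in J$ gives
$$\sum_Ia_I\,|I\cap J|\le\frac x2\,\tilde Q_{D'}(y).\tag{4}$$

**Case $x\le1$.** By (4), the sets $I$ disjoint from $J$ have total weight at least $(1-x/2)\tilde Q_{D'}(y)$. For these sets $D'_I=D_I$, so their total weight is at most $Q_D(y)$. The claim follows from $(1-x/2)^{-1}\le e^x$.

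**Case $x>1$.** By (4) and Markov's inequality,
$$\tilde Q_{D'}(y)\le2\sum_{0\le j\le\min(x,n)}\ \sum_{|I\cap J|=j}a_I .$$
A set with $|I\cap J|=j$ is the union of a set $I'\subseteq[N]\setminus J$ of size $n-j$ and one of the $\binom tj$ subsets of $J$ of size $j$. For such a set, the symmetry of $A$ gives $A(y\mid D'_I)\le\sum_{z\in\mathcal X^j}A(y\mid D_{I'},z)$. Extending the sum to all $I'\subseteq[N]$ of size $n-j$, we get
$$\sum_{|I\cap J|=j}a_I\le\binom tj\frac{\binom N{n-j}}{\binom Nn}|\mathcal X|^j\,\nu_{D,j}(y)\le\frac{(2\rho t)^j}{j!}\,|\mathcal X|^j\,2^{j+1}\nu_D(y).$$
The last step uses $\binom N{n-j}/\binom Nn\le(n/(N-n))^j\le(2\rho)^j$. Since $2\rho t=x/11$, summing over $j\le x$ gives
$$\tilde Q_{D'}(y)\le4\,(2|\mathcal X|)^xe^{x/11}\nu_D(y)\le(9|\mathcal X|)^x\nu_D(y).$$
Here we used $4\le4^x$ and $8e^{1/11}<9$. ∎

### C.3 Proof of Theorem 1

We may assume $4n\delta<1$, since otherwise the claim is trivial. The choice of $N$ ensures $\rho\le1/2$. Let $Z_D=\int W_D$. It is positive because $W_D\ge\tilde Q_D$.

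**Privacy.** If $D_1$ and $D_2$ are neighbors, the triangle inequality for $d_h$ gives $W_{D_1}\le e^{\varepsilon/2}W_{D_2}$ and $W_{D_2}\le e^{\varepsilon/2}W_{D_1}$ pointwise. Integrating the second inequality gives $Z_{D_2}\le e^{\varepsilon/2}Z_{D_1}$. Hence $W_{D_1}/Z_{D_1}\le e^\varepsilon W_{D_2}/Z_{D_2}$.

**Utility.** For any $D'$, let $x=22\rho\,d_h(D,D')$. The choice of $N$ gives
$$e^{-\varepsilon d_h(D,D')/2}=e^{-\varepsilon x/(44\rho)}\le\Big(\frac\beta{9|\mathcal X|}\Big)^x .$$
By Lemma 4, the term of $D'$ in the definition of $W_D$ is at most $Q_D$ if $x\le1$, and at most $\beta\nu_D$ if $x>1$. Therefore
$$\tilde Q_D\le W_D\le Q_D+\beta\nu_D ,$$
and in particular $Z_D\le1+\beta$.

Both $W_D/Z_D$ and $Q_D$ are thus at least $\tilde Q_D/(1+\beta)$ pointwise. Their total variation distance is at most
$$1-\frac{1-4n\delta}{1+\beta}\le\beta+4n\delta .\qquad∎$$

## D Analysis of Algorithm 2

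Put $\eta=\beta/10$ and $L=\log(4n/\eta)$. Then
$$r=\sqrt{2\log(2d/\eta)},\qquad\sigma=\frac{32r\tau L}{n\varepsilon},\qquad L\ge\log40>3.5 .$$

### D.1 Proof of Lemma 5

For each sign vector $w$, Markov's inequality gives $\Pr[|\langle w,X_i-\mu\rangle|>3\tau]\le2e^{-3}<0.1$. By Hoeffding's inequality and a union bound, the following event fails with probability at most $2^de^{-0.045n}\le\beta/4$:

> for every $w\in\{\pm1\}^d$, at most $n/4$ indices $i$ satisfy $|\langle w,X_i-\mu\rangle|>3\tau$.

Assume that this event holds. Rounding $\mu$ toward zero gives $c^*\in\mathcal C$ with $\|c^*-\mu\|_1\le\tau$, so $s(c^*)\le n/4$.

If $\|c-\mu\|_1>7\tau$, take $w$ to be a sign vector of $\mu-c$. Then $\langle w,X_i-c\rangle=\langle w,X_i-\mu\rangle+\|\mu-c\|_1>4\tau$ for at least $3n/4$ indices, so $s(c)\ge3n/4$. The probability of selecting any such $c$ is at most
$$|\mathcal C|\,e^{-\varepsilon n/8}\le(1+2Rd/\tau)^de^{-\varepsilon n/8}\le\beta/4 .\qquad∎$$

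### D.2 Proof of Lemma 6

Let $z_i(u)=\langle u,X_i-c\rangle/(n\sigma)$ and $b(u)=\sum_i\big(z_i(u)-\psi(z_i(u))\big)$. Substituting $y=\bar X+\sigma g$ in the definition of $F$ gives
$$F(\bar X+\sigma g)=\max_{u\in U}\Big\{\langle u,g\rangle-\frac{\|u\|_2^2}2+b(u)\Big\}.\tag{5}$$
For $u\in U$,
$$\frac{|\langle u,\mu-c\rangle|}{n\sigma}\le\frac{7r\tau}{n\sigma}=\frac{7\varepsilon}{32L}\le\frac\varepsilon{16}.$$
Hence $|b(u)|\le\sum_i(|z_i(u)|-\varepsilon/8)_+\le B(u)$ on $U$. Choosing $u=\Pi g$ in (5) proves the lower bound.

For the upper bound, fix $u\in U$ and let $\zeta\sim\mathcal N(0,I)$. We have $\Pr[\zeta\in U]\ge1-2de^{-r^2/2}\ge1/2$. By symmetry, $\mathbb E[\zeta\mid\zeta\in U]=0$. The function $B$ is convex and nonnegative, and $u+\zeta\in2U$ whenever $\zeta\in U$. So Jensen's inequality gives
$$B(u)\le\mathbb E\big[B(u+\zeta)\mid\zeta\in U\big]\le\mathbb E f(u+\zeta).$$

The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ for bounded measurable $f$. Applying it with $P=\mathcal N(u,I)$ and $P'=\mathcal N(g,I)$ yields
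$$B(u)\le\frac{\|u-g\|_2^2}2+\log G(g).$$
Since $\langle u,g\rangle-\|u\|_2^2/2=\|g\|_2^2/2-\|u-g\|_2^2/2$, every term in (5) is at most $\|g\|_2^2/2+\log G(g)$. ∎

### D.3 Proof of Theorem 3

**Privacy.** The score $s$ has sensitivity $1$, so the selection of $c$ is $\varepsilon/2$-DP. Now fix $c$. The function $F$ grows at least linearly in $\|y\|_1$, so $e^{-F}$ is integrable. Changing one record changes the expression inside the maximum by at most $\varepsilon/4$ for every $u$ and $y$, and hence changes $F$ by at most $\varepsilon/4$. The last step is therefore $\varepsilon/2$-DP. By composition, Algorithm 2 is $\varepsilon$-DP on all datasets.

**Clipping at a fixed point.** Fix $u\in2U$ and let $\xi_i=|\langle u,X_i-\mu\rangle|/(2r\tau)$. By Definition 2, $\mathbb Ee^{\xi_i}\le2$. Also
$$2B(u)=\frac\varepsilon{8L}\sum_i(\xi_i-L)_+\le\sum_i(\xi_i-L)_+ .$$
Using $e^{(\xi-L)_+}\le1+e^{\xi-L}$ and independence,
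$$\mathbb E_D\,e^{2B(u)}\le(1+2e^{-L})^n\le e^{\eta/2}\le1+\eta .\tag{6}$$
By Fubini's theorem, $\mathbb E_DG(g)\le1+\eta$ for every $g$. Also $G\ge1$, since $f\ge0$.

**The normalizing constant.** Let
$$Z=(2\pi)^{-d/2}\int e^{-H(g)+B(\Pi g)}\,dg .$$
Since $H(g)\le\|g\|_2^2/2$, we have $Z\ge1$. The function $H$ is a sum over coordinates. Each summand equals $x^2/2$ for $|x|\le r$ and $r|x|-r^2/2$ otherwise. Thus
$$(2\pi)^{-d/2}\int e^{-H(g)}dg\le\Big(1+\frac{2e^{-r^2/2}}{r\sqrt{2\pi}}\Big)^d\le\Big(1+\frac\eta{2d}\Big)^d\le1+\eta .$$
By (6) and Fubini's theorem, $\mathbb E_DZ\le(1+\eta)^2\le1+3\eta$.

**Total variation.** Fix $D$ and a center $c$ with $\|c-\mu\|_1\le7\tau$. Write the output as $\bar X+\sigma g$, and let $\varphi$ be the standard Gaussian density.

By Lemma 6, the function $(2\pi)^{-d/2}e^{-F(\bar X+\sigma g)}$ is at least $\varphi(g)/G(g)$, and its integral is at most $Z$. So the density of $g$ is at least $\varphi/(GZ)$. Since $G,Z\ge1$, its total variation distance from $\varphi$ is at most
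$$\int\varphi(g)\Big(1-\frac1{G(g)Z}\Big)dg\le\int\varphi(g)\big(G(g)-1\big)dg+(Z-1).$$

The right side is nonnegative, does not depend on $c$, and has expectation at most $4\eta$ over $D$. Adding the failure probability from Lemma 5 gives
$$\mathbb E_D\;d_{TV}\big(M(D),\mathcal N(\bar X,\sigma^2I)\big)\le\frac\beta2+4\eta\le\beta .\qquad∎$$

## E Applications

We apply Theorem 3 with $R=1$ and $\beta=0.01$. The output can then be coupled with $\bar X+\sigma g$, where $g$ is an independent standard Gaussian vector, so that the two are equal with probability at least $0.99$. Here $\sigma=\tilde O(\tau/(n\varepsilon))$. It remains to identify $\tau$ and to bound the error of $\bar X+\sigma g$.

We use one elementary fact. If $\mathbb Ee^{Y/v}\le e^{1/2}$ and $\mathbb Ee^{-Y/v}\le e^{1/2}$, then Jensen's inequality gives
$$\mathbb Ee^{|Y|/(2v)}\le(2e^{1/2})^{1/2}<2 .\tag{7}$$

### E.1 Upper bounds in Theorem 4

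**Means.** By (7) with $v=\sqrt d$, the distribution $\mathcal N(\mu,I)$ is $2\sqrt d$-concentrated. So Theorem 3 applies once $n$ exceeds $\tilde O(d/\varepsilon)$. The error $\bar X+\sigma g-\mu$ has law $\mathcal N(0,(1/n+\sigma^2)I)$. With probability at least $0.99$, its $\ell_p$ norm is
$$O\Big(d^{1/p}\sqrt{\log d}\,\big(n^{-1/2}+\sigma\big)\Big)=\tilde O\Big(\frac{d^{1/p}}{\sqrt n}+\frac{d^{1/2+1/p}}{n\varepsilon}\Big).$$
Requiring this to be at most $\alpha$ proves (a).

**Covariances.** Map a sample $x\sim\mathcal N(0,\Sigma)$ to $X=xx^\top\in\mathbb R^{d^2}$, whose mean is $\Sigma$. For a sign matrix $w$,
$$\langle w,X-\Sigma\rangle=\sum_j\lambda_j(z_j^2-1).$$
Here the $z_j$ are independent standard Gaussians, and the $\lambda_j$ are the eigenvalues of $\Sigma^{1/2}\frac{w+w^\top}2\Sigma^{1/2}$. In particular, $\|\lambda\|_2\le\|w\|_F=d$.

Since $\mathbb Ee^{a(z_j^2-1)}\le e^{2a^2}$ for $|a|\le1/4$, fact (7) applies with $v=4d$. Thus $X$ is $8d$-concentrated, and Theorem 3 applies once $n$ exceeds $\tilde O(d^2/\varepsilon)$.

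By standard bounds for Gaussian matrices, for $n\ge d$ the sample covariance has spectral error $O(\sqrt{d/n})$, and the $d\times d$ matrix $g$ has spectral norm $O(\sqrt d)$. Each bound holds with probability at least $0.99$. The total error is $\tilde O(\sqrt{d/n}+d^{3/2}/(n\varepsilon))$, which proves (b). ∎

### E.2 Proof of Theorem 5

**Independent rows.** Map user $i$ to the matrix $X_i\in\mathbb R^{d\times k}$ whose rows are that user's empirical distributions. Its mean is $P$. Each $X_i$ depends on one user only, so Theorem 3 gives user-level privacy.

For a sign matrix $w$, the variable $\langle w,X_i-P\rangle$ is a sum of $dm$ independent centered terms, each lying in an interval of length $2/m$. By Hoeffding's lemma, (7) applies with $v=\sqrt{d/m}$. Hence $\tau=2\sqrt{d/m}$, and Theorem 3 applies once $n$ exceeds $\tilde O(dk/\varepsilon)$.

Each row of $\bar X$ is an empirical distribution of $nm$ samples. By Hoeffding's inequality and a union bound over rows and sign vectors, some row has $\ell_1$ error above $a$ with probability at most $d\,2^ke^{-nma^2/2}$. Also, with probability at least $0.99$, all entries of $g$ are $O(\sqrt{\log(2dk)})$. So with probability at least $0.9$, every row of the output has $\ell_1$ error
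$$O\Big(\sqrt{\frac{k+\log d}{nm}}+k\sigma\sqrt{\log(2dk)}\Big)=\tilde O\Big(\sqrt{\frac k{nm}}+\frac{k\sqrt d}{\sqrt m\,n\varepsilon}\Big).$$
Replacing each row by a nearest distribution in $\ell_1$ at most doubles the error. This proves the first claim.

**Markov chains.** We use the reduction of Gupta et al. (2026, Section 3), which rests on the following consequence of Paulin's (2015) concentration inequality. If $T=\tilde\Omega(1/(\gamma\pi_{\min}))$, then there is $m=\Theta(\pi_{\min}T)$ such that, with probability at least $0.9$, every one of the $n$ trajectories makes at least $m$ transitions out of every state.

From each trajectory, keep the first $m$ transitions out of each state, and pad arbitrarily if there are fewer. This map acts on each user separately, so it preserves user-level privacy.

To analyze it, generate a trajectory by attaching to each state an infinite sequence of independent samples from its row. The $j$th transition out of that state uses the $j$th sample. On the event above, the retained transitions are exactly the first $m$ entries of these sequences. Those entries form an input of the kind treated in the first claim, with $d=k$.

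Thus the algorithm of the first claim succeeds with probability at least $0.8$. Substituting $d=k$ and $m=\Theta(\pi_{\min}T)$ gives the second claim. ∎
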